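# Joint Channel Assignment and OSPF Weight Setting for Uplink Throughput in Multi-radio Wireless Mesh Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Commodity mesh routers keep each radio on a fixed channel and run link-state routing, which divides traffic equally among shortest paths. Alicherry, Bhatia and Li approximated the optimal throughput within $O(K/I)$ for $K$ channels and $I$ radios, using arbitrary split ratios. They left open the problem in which routes must be enforced by OSPF link weights. In wired networks this restriction can cost a factor linear in the network size. We show that the dependence of wireless rates on distance largely removes the obstacle.

Consider $n$ routers placed arbitrarily in the plane, each with the same number $I\ge2$ of radios, sending traffic to gateways. Let the link rates span a factor $\rho$. Suppose the rate is a non-increasing function of link length that falls at most polynomially, as power-law and Shannon rates do. Then a randomized polynomial-time algorithm finds static channels, OSPF weights and a link schedule within a factor $\mathrm{polylog}(n\rho)$ of the best throughput possible with arbitrary splitting and per-slot channel switching. For arbitrary rates we obtain a factor $O(\rho)$, which is tight against this benchmark. Neither factor depends on $K$.

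**Keywords:** wireless mesh networks, OSPF, equal-cost multipath, channel assignment, approximation algorithms

## 1. INTRODUCTION

A wireless mesh network carries client traffic over several radio hops to wired gateways. Its throughput depends jointly on the channels given to the radios and on the routes. Alicherry, Bhatia and Li [1] formulated this problem and gave an $O(K/I)$-approximation. Their solution requires each router to divide traffic in proportions computed by a linear program. They closed by proposing two problems: to enforce the routing through the link weights of a protocol such as OSPF, and to improve the worst-case bound.

Results for wired networks suggest that the first problem has no good solution. An OSPF router merges everything it receives and splits it equally among its shortest-path next hops. This can lose a factor linear in the number of nodes, even for one source [7]. The best weights are also NP-hard to approximate within any constant [4, 8].

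Wireless networks have a resource that wired networks lack. A fast link is a short link, and traffic can travel far on short links only where routers are plentiful. Nearby routers can all talk to one another, so logarithmically many of them, each splitting equally, can act as one router that splits in almost any ratio. We make this work for arbitrary placements, including sparse regions and routers whose own traffic disturbs the ratios.

All our upper bounds concern uplink traffic in the interference and scheduling model of [1], with the same number $I\ge2$ of radios at every router. The benchmark may split arbitrarily and switch channels in every slot.

- If the rate is non-increasing in link length and falls at most like its $\alpha$-th power, static channels and OSPF weights come within a factor $(\log n\rho)^{O(1+\alpha)}$ of the benchmark (Theorem 1).
- For arbitrary rates that span a factor $\rho$, they come within $O(\rho)$ (Theorem 2). For a fixed rate table, such as the 802.11a table used in [1], this is a constant independent of $K$ and $n$.
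- Without the assumption on rates, the loss can be $\Omega(\rho)$. With it, the loss can still be $\Omega(\sqrt n)$ if routers have only one next hop or only one radio (Theorem 3).

Sections 2 and 3 give the model and an overview. Section 4 obtains channels, weights and a schedule from a suitable routing, which Sections 5 and 6 construct. Section 7 proves the theorems, and Sections 8 and 9 discuss related work and open problems.

## 2. SYSTEM MODEL AND ASSUMPTIONS

### 2.1 System Architecture

There are $n\ge2$ routers, or *nodes*, at distinct points of the plane. Some are gateways. Each non-gateway $v$ has a traffic load $l(v)\ge0$, which may be delivered to any gateways. There are $K$ orthogonal channels, and each node has $I$ radios, where $2\le I\le K$.

### 2.2 Transmission and Interference Model

We scale the transmission range to 1, so $(u,v)$ is a link when $|uv|\le1$. Two links *interfere* if an endpoint of one is within distance $q$ of an endpoint of the other. Here $q\ge1$ is a constant. Interfering links cannot use the same channel at the same time.

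Link $e$ has rate $c(e)\ge c_0$ on each channel, and the largest rate is $\rho c_0$. The rates are **$(\alpha,\beta)$-smooth** if $c(u,v)=c(|uv|)$ for a function $c$ with $c(1)=c_0$ and

$$c(r')\le c(r)\le \beta\,(r'/r)^{\alpha}\,c(r')\qquad(0<r\le r'\le1).$$

Both $r^{-\alpha}$ and the Shannon rate $\log(1+Sr^{-\alpha})$ are $(\alpha,1)$-smooth. They remain so when capped at a maximum rate. Constants in $O(\cdot)$ may depend on $q$ and, for smooth rates, on $\alpha$ and $\beta$.

### 2.3 Assumptions on Scheduling, Routing and Fairness

Transmissions follow a periodic interference-free schedule. A solution has *throughput* $\lambda$ if it delivers $\lambda l(v)$ from every $v$.

Let $\lambda^*$ be the optimal throughput when traffic may be split arbitrarily and radios may change channel in every slot. We assume $0<\lambda^*<\infty$. This value is at least the optimum considered in [1].

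An **OSPF solution** gives each node a fixed set of at most $I$ channels. It also gives a positive weight to each link whose endpoints share a channel. Every non-gateway divides all its traffic, including its own, equally among its neighbors on shortest paths to the set of gateways. The schedule must carry the resulting flow.

## 3. PROBLEM FORMULATION AND ALGORITHM OVERVIEW

Choose the unit of traffic so that $Ic_0=1$, and put $k=\lceil K/I\rceil$. The *cost* of a link is $w(e)=c_0/c(e)\in[1/\rho,1]$. For smooth rates we also write $w(r)=c_0/c(r)$, with $w(0)=0$.

Partition the plane into half-open square *cells* of side $1/2$. Nodes in one cell are pairwise adjacent, and the links of a cell reach at most 25 cells.

The *airtime* of $e$ in a flow $f$ is $f(e)w(e)$. Let $\tau(v)$ be the total airtime of the links at $v$, and let $\tau(Q)=\sum_{v\in Q}\tau(v)$ for a cell $Q$. The *congestion* of $f$ is

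$$\max\Big\{\max_v\tau(v),\ \max_Q\tau(Q)/k\Big\}.$$

Let $\lambda_0$ be the largest throughput of a flow with congestion at most 1. A linear program computes it.

**LEMMA 1.** $\lambda_0\ge\lambda^*/2$.

PROOF. In any slot a node takes part in at most $I$ transmissions, so $\tau(v)\le1$. The links with an endpoint in a cell $Q$ interfere pairwise, so they make at most $K$ transmissions per slot. Hence $\tau(Q)\le2K/I\le2k$. ∎

Put $d(v)=\lambda_0l(v)$, and call this the *demand* of $v$.

We often *trim* a flow in which each non-gateway has net outflow at least its demand. This means decomposing it into paths and cycles, discarding the cycles and any surplus, and ending each path at its first gateway. We also cancel any directed cycles that remain. Trimming increases the flow on no link.

A *routing* is an acyclic set $A$ of links, none leaving a gateway. At least one link of $A$ must leave each non-gateway that has positive demand or is entered by $A$. Equal splitting on $A$ determines a flow, whose congestion we call the congestion of $A$.

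A routing is **coverable** if its links can be partitioned into *blocks* with two properties:

- Each node meets at most two blocks.
- Each block has one center, or two adjacent centers, and each of its links has a center as an endpoint.

The algorithm has four steps.

1. **Solve the LP** and trim, obtaining a flow $f$ for the demands $d$ with congestion at most 1.
2. **Round $f$** to a coverable routing, by Section 5 for smooth rates and by Section 6 otherwise.
3. **Assign channels** to the blocks and **weights** to the links.
4. **Scale** the traffic and **schedule** the links.

We begin with the last two steps.

## 4. CHANNEL ASSIGNMENT, LINK WEIGHTS AND SCHEDULING

**LEMMA 2.** *A coverable routing with congestion $C$ for the demands $d$ yields, in polynomial time, an OSPF solution with throughput $\Omega(\lambda_0/C)$. Its weights are symmetric integers at most $n+1$.*

PROOF. *Channels.* Form $k$ disjoint bundles of $\lfloor I/2\rfloor$ channels. This is possible because $kI/2\le(K+I)/2\le K$.

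Process the blocks in any order. For a block with a center $z$, consider the links of earlier blocks that have an endpoint within distance $2q+3$ of $z$. Their total airtime is $O(kC)$. Give the block a bundle on which their airtime is $O(C)$. Each node takes the bundles of its at most two blocks, so it needs at most $I$ radios.

*Schedule.* Fix a link $e$ of the routing. Let $E'$ consist of $e$ and the links that interfere with it and have its bundle. Consider the last block that meets $E'$. It has airtime at most $2C$. Every other link of $E'$ was counted when this block chose its bundle. So $E'$ has airtime $O(C)$.

Spread each link's flow evenly over its bundle. Since $\lfloor I/2\rfloor\ge I/3$, the fraction of time a link needs on each channel is at most three times its airtime. After dividing all traffic by $O(C)$, these fractions sum to at most 1 over every set $E'$. This is the sufficient condition of [1, Lemma 3]. Each link in turn takes the earliest part of the period left free by the links that interfere with it on its channels.

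*Weights.* Set $\pi=0$ on gateways. Number the other nodes of the routing $A$ from $\{1,\dots,n\}$ so that $\pi$ decreases along $A$. Give $(u,v)\in A$ and its reverse the weight $\pi(u)-\pi(v)$. Give all other links weight $n+1$. For the nodes of $A$, the distance to the gateways is then $\pi$, and the shortest-path next hops are exactly those in $A$. ∎

## 5. ROUTING UNDER SMOOTH RATES

In this section the rates are $(\alpha,\beta)$-smooth, and $\tilde O(\cdot)$ hides a factor $(\log n\rho)^{O(1+\alpha)}$. We fix the parameters

$$\Delta=62,\qquad b=\lceil\log_2(\Delta^2n)\rceil,\qquad m=\Delta(2b+1),\qquad M=2\Delta m+200.$$

Thus $M=O(\log n)$. We form groups of $M$ nearby nodes and move all unequal splitting into them. We then implement each group with equal splits.

One preliminary change to $f$ is needed. Call a link *long* if its length exceeds $1/2$. A node sends at most $a=1/w(1/2)=O(1)$ on long links. Call $v$ *heavy* if $d(v)\ge2a$.

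Decompose $2f$ into paths, and cut each path where it first leaves a heavy node on a long link. At most $2a\le d(v)$ units end at a heavy node $v$. So every non-gateway still has net outflow at least its demand. Trim this flow and call it $f$ again. It has congestion at most 2, and no heavy node sends on a long link.

### 5.1 Forming Groups

Choose scales $s_1<\dots<s_J=1/32$ and $s_{J+1}=1$ such that

$$s_{j+1}\ge2s_j,\qquad w(s_{j+1})=O(w(s_j)),\qquad w(s_1)\le2/\rho,\qquad J=O(1+\log\rho).$$

To obtain them, start at $1/32$. While the cost at the current scale exceeds $2/\rho$, halve the length repeatedly until the cost has fallen by a factor of at least 2. Take that length as the next scale.

**ALGORITHM 1. Grouping.** Initially all non-gateways are unassigned. For rounds $j=1,\dots,J$:

1. While some unassigned node $z$ has at least $M-1$ other unassigned nodes within distance $s_j$, make $z$ and $M-1$ of them a *group* with center $z$. Assign these $M$ members to the group.
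2. Assign each unassigned node within distance $s_j$ of a gateway or a group member to one such gateway or group. It does not become a member.

If $v$ is assigned in round $j$, let $R(v)$ be its gateway or group, and let $\sigma(v)=s_j$. Then $\{v\}\cup R(v)$ has diameter at most $3\sigma(v)$. A node that is never assigned is *sparse*, and has $R(v)=v$ and $\sigma(v)=1$. A gateway has $R(v)=v$ and $\sigma(v)=0$. We say that $R(v)$ *represents* $v$.

**LEMMA 3.** *(a) Each group or gateway represents $O(MJ)$ nodes, and each cell contains $O(M)$ sparse nodes.*

*(b) The congestion of $f$ is $\tilde O(1)$ even when each link $(u,v)$ is given the inflated cost $w(|uv|)+w(\sigma(u))+w(\sigma(v))$.*

PROOF. (a) After step 1 of round $j$, every set of diameter at most $s_j$ contains fewer than $M$ unassigned nodes. The nodes assigned to one representative in step 2 lie in a disk of radius $2s_j$, which $O(1)$ such sets cover. For $j=J$, a cell is also covered by $O(1)$ such sets.

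(b) If $\sigma(v)\le s_1$, then $w(\sigma(v))$ is at most twice the cost of any link. These terms change the congestion by only a constant factor.

Now let $\sigma(v)=s_{j+1}$ with $j\ge1$, so that $v$ was unassigned after round $j$. Let $N_v$ be the set of nodes within distance $s_j/2$ of $v$. In round $j$, no gateway or group member was within $s_j$ of $v$. Hence $N_v$ contains no gateway, and no node of $N_v$ was assigned before step 2 of that round. It follows that $|N_v|<M$.

Also, a given node lies in $N_v$ for at most $MJ$ nodes $v$. Indeed, those $v$ with the same $j$ are within $s_j$ of one another and were unassigned after round $j$.

Every flow path through $v$ must leave $N_v$, and it does so within $M$ links. So it uses a link of length at least $s_j/(2M)$ whose tail is in $N_v$. Let $y_v$ be $w(\sigma(v))$ times the total flow on the links at $v$. Smoothness gives

$$y_v=O(M^\alpha)\sum_{u\in N_v}\tau(u).$$

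Therefore $y_v=\tilde O(1)$, and the values $y_v$ in any cell sum to $\tilde O(k)$. Since links have length at most 1, this bounds the added airtime of every cell.

Finally, fix a node $u$. The term $w(\sigma(u))$ adds $y_u$ to its airtime. Consider the term $w(\sigma(v))$ for a neighbor $v$. If $u\in N_v$, it adds at most $y_v$, and there are at most $MJ$ such neighbors. Otherwise $|uv|>s_j/2$, so $w(\sigma(v))=O(w(|uv|))$. ∎

### 5.2 The Network of Units

The representatives of the endpoints of a long link may be out of range of each other. We therefore reserve some actual long links.

For each ordered pair of cells $(Q,Q')$, possibly equal, consider the long links that carry flow from $Q$ to $Q'$. Greedily *select* such links so that no two touch the same node or members of the same group. Stop when $k$ are selected or no more can be.

Suppose $t$ links are selected. If $t=k$, the long flow from $Q$ to $Q'$ is $O(t)$. If $t<k$, all its links touch a set of at most $2Mt$ nodes. In both cases this flow is $O(Mt)$.

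Endpoints of selected links are *ports*. A cell contains $O(k)$ ports. A group meets at most four cells, so it contains at most 200 ports. In each group, the $m$ non-port members of smallest demand are its *hosts*.

We now define four kinds of **units**:

- the gateways;
- the groups, each with the total demand of its hosts;
- the *plain nodes*, namely the sparse nodes and the tails of selected links;
- the *feeders*, namely all remaining non-host nodes.

A cell contains $\tilde O(k)$ plain nodes and ports. A group belongs to the cell of its center. When measuring diameters, we count all $M$ of its members.

Two units $U,V$ may be joined by an *arc* if $\mathrm{diam}(U\cup V)\le1$. The arc costs 1 if either unit is plain, and $w(\mathrm{diam}(U\cup V))$ otherwise. Any two units in the same cell may be joined. Airtime and congestion are defined as before.

**LEMMA 4.** *The network of units has a flow of congestion $\tilde O(1)$ in which every feeder $v$ sends only to $R(v)$ and receives only on selected links.*

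PROOF. Each feeder and each non-sparse plain node $v$ sends its demand to $R(v)$. For each link $(u,v)$ that is not long, send $f(u,v)$ directly from $R(u)$ to $R(v)$.

For a long link $(u,v)$, divide $f(u,v)$ evenly among the selected links $(p,p')$ of its pair of cells. Route each part along

$$R(u)\to p\to p'\to R(p')\to R(v).$$

Omit steps from a unit to itself, and trim. All these arcs exist, because $1/\sqrt2+6/32<1$.

An arc replacing a link that is not long costs at most a constant times that link's inflated cost. A feeder's own demand uses at most a constant times its inflated airtime. A unit represents $O(MJ)$ nodes, all in its own or an adjacent cell. So Lemma 3 bounds these contributions.

A non-sparse plain node is a port and is not heavy. Such nodes add $O(MJ)$ airtime per unit and $O(k)$ per cell.

A long link has cost $\Omega(1)$ and is replaced by at most four arcs within constant distance. This bounds the contribution of long links to every cell, and to $R(u)$ and $R(v)$. Each selected link carries $O(M)$, and each node lies on $O(1)$ selected links. This bounds their contribution to $p$, $p'$ and $R(p')$. ∎

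### 5.3 Reducing Out-degrees

**LEMMA 5.** *Let $S$ be either the set of plain nodes or the set of groups and gateways. At the price of a factor $O(\log n)$ in congestion, we can make every group use at most 31 arcs into $S$. Any newly used arc joins two units of $S$.*

PROOF. Treat the flows on the used arcs from groups into $S$ as nonnegative variables. For each unit, impose two equations that fix its net outflow and its airtime on these arcs. Take a basic feasible solution.

The columns of its positive variables are linearly independent. So each such variable can be matched to a distinct equation in which it appears. Thus every remaining arc is *owned* by one of its endpoints, and each unit owns at most two arcs.

Fix a group $U$ and a cell $Q$. List the units of $Q$ that own an arc from $U$ as $V_1,V_2,\dots$, in non-decreasing order of arc cost. Replace these arcs by a binary tree with arcs

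$$U\to V_1,\qquad V_i\to V_{2i},\qquad V_i\to V_{2i+1}.$$

Traffic bound for $V_j$ now takes $O(\log n)$ arcs, and it visits only units of index at most $j$. By the triangle inequality and smoothness, each of these arcs costs at most a constant times the old arc $(U,V_j)$.

Hence each tree arc has airtime $O(\tau(U))$, and the whole tree has airtime $O(\tau(U)\log n)$. Each unit appears in at most two lists, and $Q$ is within distance 1 of $U$. The congestion bound follows.

A group keeps at most two arcs that it owns. It starts at most 25 trees and gains at most four arcs within trees. Trimming completes the proof. ∎

A plain node has no helpers, so we give it a single next hop. We use the following theorem of Chen et al. [2]. The *load* of a node is its demand plus its inflow.

> If the demands in a digraph with $N$ sinks can be routed to the sinks with all loads at most $C$, then one can choose, in polynomial time, at most one outgoing arc per node so that all demands reach sinks and all loads are $O(C\log 2N)$.

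This theorem alone does not protect the groups, since it may turn many tiny flows into large ones. A sampling step prevents that.

**LEMMA 6.** *In expected polynomial time we can find an acyclic flow on the units with congestion $\tilde O(1)$, in which each group uses at most $\Delta$ outgoing arcs and each other unit at most one. Feeders still behave as in Lemma 4.*

PROOF. Apply Lemma 5 to the flow of Lemma 4, with $S$ the plain nodes. Let $C=\tilde O(1)$ be the resulting congestion.

*Shortening paths.* Allow the arcs now in use, together with all arcs between two groups in the same cell. Among flows on these arcs with congestion at most $C$, let $g$ minimize the total airtime. Then $g$ is acyclic.

The *charge* of a path to a unit or cell is the airtime that sending flow 1 along the path adds there. A path in the support of $g$ charges at most 2 to any unit. We claim that, if it starts at a plain node, it charges $\tilde O(k)$ to any cell $Q$.

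At most $k$ groups in $Q$ have airtime exactly $C$. Call the other groups *slack*. Let $U$ and $U'$ be the first and last slack groups of $Q$ on the path, if there are any. The subpath from $U$ to $U'$ charges at most 2 to $Q$. Otherwise, moving a little flow from it to the arc $(U,U')$ would preserve feasibility and lower the total airtime. Outside this subpath, the units of $Q$ on the path are non-slack groups, plain nodes, ports and at most one gateway. There are $\tilde O(k)$ of these, which proves the claim.

*Sampling.* Consider the random walk that leaves each unit on an arc chosen in proportion to $g$. Sending all demands according to this walk reproduces $g$.

Send the demands of the non-plain units fractionally in this way, stopping at the first plain node or gateway. This part of the flow stays fixed. Then process the plain nodes in topological order. A node holding traffic $z_v$ cuts it into $\lceil z_v\rceil$ equal *parcels*. Each parcel follows an independent walk to the next plain node or gateway.

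Fix a unit or a cell, and let $B$ be the bound above on the charge of a path to it. Let $Y_v$ be the charge of a complete walk from $v$, and set

$$\varphi(v)=\ln\mathbb E\,e^{Y_v/B}\le 2\,\mathbb E Y_v/B,$$

with $\varphi=0$ at gateways. Let $T$ be the airtime that parcels have added so far, and let $z_v$ denote the traffic currently waiting at $v$. We claim that

$$\exp\Big(T/B+\sum_vz_v\varphi(v)\Big)$$

is a supermartingale. Suppose a parcel of size $\xi\le1$ walks from $v$ to $v'$ with charge $Y$. The expression is multiplied by $Z^\xi$, where $Z=e^{Y/B+\varphi(v')-\varphi(v)}$. The Markov property gives $\mathbb EZ=1$, and Jensen's inequality gives $\mathbb EZ^\xi\le1$.

The initial value is at most $e^{2\mu/B}$, where $\mu$ is the airtime of the unit or cell in $g$. So the final $T$ is at most $2\mu+3B\ln n$, except with probability $n^{-3}$. There are at most $2n$ units and nonempty cells. We repeat the experiment until all these bounds hold, and the congestion is then $\tilde O(1)$.

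*Choosing next hops.* Form a digraph on the plain nodes with one arc per parcel. Give each parcel that ends at a gateway its own sink. All loads are $\tilde O(1)$, because arcs at plain nodes cost 1. Apply the theorem of [2], and let each plain node send everything along the route of its chosen parcel.

A parcel of size at least $1/2$ is thereby scaled by at most $\tilde O(1)$. A smaller parcel is the only parcel of its node, and that node receives only parcels smaller than $1/2$. By induction in topological order, the traffic on its route is unchanged. So the congestion remains $\tilde O(1)$.

Finally, apply Lemma 5 with $S$ the groups and gateways, and trim. No arc leaving a plain node or a feeder is added. Each group has at most 31 arcs to plain nodes and at most 31 other outgoing arcs. ∎

### 5.4 Unequal Splits from Equal Ones

It remains to implement the groups. Each host adds its own demand to whatever it forwards, which disturbs the ratios. We chose hosts of small demand so that the demands of the other members can pay for these errors.

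**LEMMA 7.** *The flow of Lemma 6 can be turned into a coverable routing with congestion $\tilde O(1)$ and out-degree at most 2.*

PROOF. Call the flow of Lemma 6 the *plan*, and discard the units that carry nothing. Process the units in topological order. We maintain that the actual traffic on each processed arc is at most $\kappa$ times its planned flow. We start with $\kappa=2$ and multiply $\kappa$ by $1+1/n$ after each group, so $\kappa<6$ throughout. Units with a single node preserve the invariant.

Consider a group $U$. Let its planned outflows be $f_1\ge\dots\ge f_\delta$, to units $V_1,\dots,V_\delta$. Let $x$ be their sum, so that $f_1\ge x/\Delta$.

Let $\eta$ be the largest demand of a host. At least $\Delta m$ members are neither hosts nor ports, so their total demand $D$ satisfies

$$\Delta m\eta\le D\le x.$$

These members are feeders that send exactly their planned flow to $U$. As $\kappa\ge2$, the actual traffic through $U$, including host demands, is at most $\kappa x-D$.

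*Construction.* For each $i=2,\dots,\delta$, build a *ladder* from hosts $h_1,\dots,h_{b+1}$ and $a_1,\dots,a_b$. Arrange the ladders in sequence, followed by one final host that sends to $V_1$. The *successor* of a ladder is the first host of the next ladder, or the final host. All traffic for $U$, including the demand of unused hosts, enters at the first host of this sequence.

For $t\le b$, host $h_t$ splits equally between $a_t$ and $h_{t+1}$. Host $h_{b+1}$ sends to the successor.

Let $X_t$ be the traffic leaving $h_t$. Give ladder $i$ the budget $P_1=\min\{\kappa f_i,X_1\}$. For $t=1,\dots,b$, let $P_t$ be the budget that remains before step $t$. If the traffic leaving $a_t$ is at most $P_t$, direct $a_t$ to $V_i$ and deduct this traffic. Otherwise direct $a_t$ to the successor.

*Accuracy.* Unit $V_i$ receives at most $\kappa f_i$. We claim that $P_t\le X_t+\eta$ for all $t$. This holds for $t=1$. Both $X_{t+1}$ and the traffic leaving $a_t$ lie in $[X_t/2,\ X_t/2+\eta]$. Whichever way $a_t$ is directed, it follows that

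$$P_{t+1}\le X_t/2+\eta\le X_{t+1}+\eta.$$

Since $X_{b+1}\le2^{-b}X_1+2\eta$, the unused budget is at most $2^{-b}\kappa x+3\eta$.

If every ladder has budget $\kappa f_i$, then $V_1$ receives at most

$$\kappa f_1-D+\Delta(2^{-b}\kappa x+3\eta)\le(1+1/n)\,\kappa f_1.$$

Otherwise some ladder has budget $X_1$. Only its unused budget and some host demands pass beyond it. Then $V_1$ receives at most

$$2^{-b}\kappa x+(m+3)\eta\le(1+1/n)\,\kappa f_1,$$

because $(m+3)\eta\le2D/\Delta\le\kappa f_1$. This proves the invariant.

*Congestion.* Each link between units costs no more than the corresponding arc. Each link inside $U$ costs no more than any arc leaving $U$, and carries at most $6x$. So the $O(m)$ internal links have total airtime $O(m\,\tau(U))$. They lie in the cell of $U$ or in adjacent cells. The congestion is therefore $\tilde O(1)$.

*Blocks.* The routing is acyclic, and the two next hops of a splitting host have no other incoming links. Make the two outgoing links of each splitting host a block. Partition the remaining links by their heads. Each block has one center. At every node, the incoming links lie in one block and the outgoing links lie in one block. ∎

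## 6. ROUTING UNDER ARBITRARY RATES

Here we treat all links as equally slow, and then lose only a further constant factor. The next lemma starts from the contraction and cycle-canceling steps of [2, 6].

**LEMMA 8.** *Suppose the demands in a simple digraph can be routed to its sinks with all loads at most 1. In polynomial time we can find a routing of out-degree at most 2 on which equal splitting gives loads at most 42. Ignoring directions, it is the union of a forest and a matching.*

PROOF. Start with an acyclic flow. Throughout, delete arcs with no flow and non-sinks with no load. Contract every non-sink that has exactly one outgoing arc into its successor, adding their demands and keeping parallel arcs. The successor keeps its load and its status. Thus every non-sink has out-degree at least 2.

Some nodes are *released*, initially the sinks. Some arcs are *locked*, initially none. We maintain three invariants.

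1. Sinks and unreleased nodes have load at most 1. Successors of released nodes are released.
2. A released non-sink has at most one outgoing *main* arc. Its other outgoing arcs carry at most 1 in total, and each is a bridge of the undirected graph of unlocked arcs.
3. Locked arcs are main arcs with flow 4, and they form a matching. A main arc that touches no locked arc carries at most 4.

*Push step.* Suppose the unlocked arcs contain an undirected cycle that can be traversed so that every arc entering an unreleased node is passed forward. Decrease the flow on forward arcs and increase it on backward arcs, at equal rates. Stop when an arc empties, or when an increasing main arc that touches no locked arc reaches 4. In the latter case, lock one such arc.

The cycle has a forward arc, because the digraph is acyclic. Sink loads are unchanged, unreleased loads do not rise, and no bridge is affected.

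Contractions also preserve the invariants. They preserve bridges, and no endpoint of a locked arc is ever contracted into its successor. Indeed, such an endpoint has load at least 4, so it keeps both its main arc and its outgoing bridges.

*Release step.* Suppose no push is possible and some node is unreleased. The unlocked arcs with released heads form a spanning forest. Some tree $F$ of this forest contains an unreleased node and has no node with an arc to an unreleased node. Otherwise, following such arcs from tree to tree would produce a cycle for a push.

The tree $F$ contains all unlocked arcs at its released nodes, and all arcs leaving its unreleased nodes. Root $F$ at an unreleased node, and release a deepest unreleased node $u$. The arc from $u$ to its parent, if any, becomes its main arc. Its other outgoing arcs lead to subtrees of released nodes, so they are bridges. The invariants hold.

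Every step deletes an arc, locks an arc or releases a node. At the end all nodes are released, and the unlocked arcs form a forest.

*Fractional loads are at most 7.* We use induction from the sinks. By invariant 2, it suffices to show that every main arc $(u,v)$ carries at most 6. Use the first case that applies.

- If the arc is locked or touches no locked arc, it carries at most 4.
- If $v$ is the head of a locked arc, it carries at most $7-4=3$.
- If $v$ is the tail of a locked arc, it carries at most 5.
- Otherwise $v$ lies on no locked arc. The main arc of $v$, if any, then falls under an earlier case, so $v$ has load at most 6.

In particular, every node of the contracted graph has demand at most 7.

*Equal splitting.* Root each tree of unlocked arcs arbitrarily. Call an outgoing arc of $v$ *usable* unless it is the tree arc joining $v$ to its parent. Each non-sink chooses two usable arcs if it can, and otherwise its only usable arc.

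A node receives traffic only from its parent and from at most one locked arc. If it receives from its parent by a tree arc, then all its outgoing arcs are usable, so it splits.

We claim, by induction in topological order, that unlocked arcs carry at most 21 and locked arcs at most 14. A node that is not the head of a locked arc sends at most $\max\{7,(7+21)/2\}=14$ per arc. This covers all tails of locked arcs. The head of a locked arc sends at most $\max\{7+14,(7+21+14)/2\}=21$ per arc. So all loads are at most 42.

Undo the contractions, letting each contracted node forward on its contracted arc. This preserves the load bound, and the routing is a forest plus a matching. ∎

**LEMMA 9.** *For arbitrary rates, we can find in polynomial time a coverable routing with congestion $O(\rho)$ and out-degree at most 2.*

PROOF. Divide the demands and the LP flow by $\rho$, and raise all link costs to 1. The congestion is still at most 1. It suffices to achieve congestion $O(1)$ in this instance.

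Choose $O(k)$ *relays* per cell as follows. In each cell take $k$ nodes and $k$ gateways, or all of them where there are fewer. For each pair of distinct cells, choose a matching of links between them that either is maximal with fewer than $k$ links or has exactly $k$ links. Take its endpoints as relays too.

Each demand is at most 1, and the demands in a cell total at most $k$. So we can greedily attach every other non-gateway to a relay in its cell, adding at most 2 to each relay's demand.

Spread the flow between each pair of cells evenly over their matching. Each matching link gets at most 2, since the endpoints of a maximal matching cover all links between the cells, and that flow is also at most $k$. Spread the flow absorbed in each cell evenly over its chosen gateways. Settle the remaining imbalances by direct links inside each cell, and trim. This gives a flow on the relays with all loads $O(1)$.

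Apply Lemma 8 after rescaling, and add the attached nodes as leaves. Every node has airtime $O(1)$, and every cell has airtime $O(k)$.

To form blocks, root the forest and give each node the block of links to its children. For each link of the matching from Lemma 8, merge the blocks of its endpoints and add that link. A node then meets only its own block and its parent's block. ∎

## 7. ALGORITHM ANALYSIS

**THEOREM 1.** *Fix $q$, $\alpha$ and $\beta$. Consider any network with uplink traffic, $(\alpha,\beta)$-smooth rates, $I\ge2$ radios at every node, and $K\ge I$ channels. In expected polynomial time, the algorithm finds an OSPF solution with throughput*

$$\Omega\!\left(\lambda^*\big/(\log n\rho)^{O(1+\alpha)}\right).$$

*The weights are symmetric integers at most $n+1$, and every router that carries traffic has at most two next hops.*

PROOF. Lemmas 6 and 7 give a coverable routing with congestion $\tilde O(1)$. Apply Lemmas 2 and 1. ∎

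**THEOREM 2.** *Fix $q$. For uplink traffic, arbitrary rates in $[c_0,\rho c_0]$, $I\ge2$ radios at every node and $K\ge I$ channels, an OSPF solution with throughput $\Omega(\lambda^*/\rho)$ can be found in deterministic polynomial time.*

PROOF. Combine Lemmas 9, 2 and 1. ∎

If the radio counts vary between $I$ and $\theta I$, the proof of Lemma 1 gives $\lambda_0\ge\lambda^*/(2\theta)$. Both theorems then hold with an additional factor $\theta$.

The last theorem shows why smoothness, splitting and a second radio are needed. Part (a) adapts the wired example of Fortz and Thorup [7].

**THEOREM 3.** *(a) For every integer $\rho\ge2$, there is a network with $n=2\rho$, $K=I=2$ and rates non-increasing in link length, in which every OSPF solution has throughput $O(\lambda^*/\rho)$.*

*(b) For every $K\ge2$, there is a network with $n=\Theta(K^2)$, $c(r)=1/r$ and $\rho=K$ that has the following property. The throughput is $O(\lambda^*/K)$ if $I=2$ and each router has one next hop. The same bound holds if $I=1$ and channels are static.*

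PROOF. (a) Place routers at $(0.9i,0)$ and gateways at $(0.9i,1)$, for $1\le i\le\rho$. Horizontal links have rate $\rho$, and vertical links have rate 1. The first router has $l=1$, and there is no other traffic.

Send $\rho$ units along the row, dropping one unit at each gateway. Each link needs at most one full period and interferes with $O(1)$ others. So $\lambda^*=\Omega(\rho)$.

In an OSPF solution, the first router that uses its vertical link holds all the traffic and has at most two next hops. That link can carry at most 2, so the throughput is at most 4.

(b) Place routers at $(i/K,0)$ for $0\le i\le K^2$, and gateways at $(j,1)$ for $1\le j\le K$. The router at the origin has $l=1$, and there is no other traffic.

Send $K$ units along consecutive routers, dropping one unit at each gateway. Each link needs at most one full period and interferes with $O(K)$ used links. Each node lies on at most three used links. With $K$ channels and switching, $O(1)$ periods suffice, even with one radio. So $\lambda^*=\Omega(K)$.

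With one next hop per router, all traffic crosses one link of rate 1, so the throughput is at most 2.

With one static radio, all traffic stays on one channel. The links whose tails are within distance 1 of the origin then have total active time $O(1)$. Every path to a gateway has length at least 1 on these links, and the time per unit of traffic equals length. So the throughput is again $O(1)$. ∎

## 8. RELATED WORK

The closest work is that of Alicherry, Bhatia and Li [1]. We use their model, their objective, their scheduling condition and a coarser form of their relaxation. Their guarantee allows arbitrary rates and unequal radio counts. However, it grows with $K$ and needs arbitrary split ratios. Kodialam and Nandagopal [10] study multi-radio capacity regions with channel switching. Kyasanur and Vaidya [11] give scaling laws in the numbers of channels and radios. Urgaonkar et al. [14] analyze static assignment for random traffic when all nodes are in range of one another. These works do not restrict routing to link weights.

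For wired networks, Fortz and Thorup [7] showed the linear gap between OSPF and optimal routing. Chiesa, Kindler and Schapira [4] and Giroire, Pérennes and Tahiri [8] ruled out constant-factor weight optimization unless P = NP. Equal splitting can be optimal on special topologies such as Clos networks [4]. Other remedies change the splitting rule [15] or advertise fictitious nodes [5]. Our solutions use only real routers and the standard rule. We know of no earlier polylogarithmic guarantee for equal splitting in arbitrarily placed wireless networks whose rates span a polynomial range.

With uniform node capacities, one next hop per node costs a logarithmic factor [2]. Two next hops with unequal ratios cost a factor of at most 2 [6]. With non-uniform capacities, several single-next-hop problems are hard to approximate within polynomial factors [13].

Several of our tools are adapted from earlier work. Random rounding before the choice of single next hops appears in [3]. The basic-solution argument in Lemma 5 is in the style of Lenstra, Shmoys and Tardos [12]. Producing a prescribed distribution by repeated halving is the idea behind the sampling trees of Knuth and Yao [9].

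## 9. CONCLUSION AND FUTURE WORK

For uplink traffic, smooth rates and equal numbers of at least two radios, fixed channels and OSPF together lose only a factor polylogarithmic in $n\rho$. For a fixed rate table they lose only a constant factor. Neither bound depends on the number of channels. Our constants are large, and we have not optimized them.

Three questions remain open here. We do not know whether the factor in Theorem 1 can be made constant, or whether the factor $\theta$ for unequal radio counts can be removed. We also have not treated downlink traffic. Reversing a flow does not preserve equal splitting, so that case needs a separate argument.
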